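# A FASTER APPROXIMATION ALGORITHM FOR CONCURRENT FLOWS WITH FEW COMMODITIES

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We present a deterministic algorithm that computes a $(1-\epsilon)$-optimal concurrent flow in a directed or undirected network with $n$ nodes, $m$ edges and $k$ commodities in time

$$\bigl(mk+nk^2(k+\epsilon^{-1})\bigr)\,n^{o(1)}.$$

We assume that there are no parallel edges and that $k$ and $\epsilon^{-1}$ are polynomially bounded in $n$. Either the capacities are uniform and the demands arbitrary, or both are polynomially bounded integers. The accuracy does not multiply the number of edges. For fixed $k$ the time is $(m+n\epsilon^{-1})n^{o(1)}$, which is almost linear for all $\epsilon\ge n/m$.

Improving on Shahrokhi and Matula [15], Tardos [19] obtained $O(nm^2k\epsilon^{-1}(k+\epsilon^{-1}))$ time for uniform capacities. Later bounds include $\tilde O((m+k)n\epsilon^{-2})$ by Mądry [13]. The closest earlier results are Sherman's almost-linear dependence on $mk\epsilon^{-1}$ in undirected graphs [16] and the $m^{1+o(1)}k\epsilon^{-1}$ bound of Chen, Graur and Sidford for directed graphs [4]. The latter authors ask for the best dependence on $\epsilon$ when $k$ is constant.

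Up to $n^{o(1)}$, our bound is theirs multiplied by $\epsilon+nk(1+k\epsilon)/m$. It is polynomially smaller whenever $\epsilon^{-1}$ and $m/(nk(1+k\epsilon))$ are both $n^{\Omega(1)}$. It gives no gain when $m\le nk$. For example, with $k$ fixed, $m=n^{3/2}$ and $\epsilon=n^{-1/2}$, the time drops from $n^{2+o(1)}$ to $n^{3/2+o(1)}$.

For a single commodity in undirected graphs, Sidford and Tian [17] obtained a bound of a related form, $\tilde O(m+\sqrt{mn}\,\epsilon^{-1})$. High accuracy is as hard as linear programming already for two commodities in directed graphs [10]. Van den Brand and Zhang [3] achieve it in $\tilde O(k^{2.5}\sqrt m\,n^{\omega-1/2})$ time, where $\omega$ is the matrix multiplication exponent.

We reduce the problem to a single-commodity flow problem with few side constraints, and solve that by a momentum method. Each iteration moves flow only on a sparse set of arcs. A friction term pays for the changes to this set.

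Several ingredients come from earlier work. Descent along minimum-ratio cycles, the power barrier, and the use of spanners in this descent are from [6, 2, 5]. Repeated improvement through a residual multi-commodity problem appears in [7, 4]. The extrapolated gradient is Nesterov's [14]. Non-quadratic kinetic energies are studied in [12], and ours is derived from the hyperbolic entropy of [11].

## 2 Definitions and Preliminaries

Let $G=(V,E)$ be a directed graph whose underlying undirected graph is simple, with $m\ge n$ and capacities $u(e)>0$. Commodity $j$ has a source $s_j$, a sink $t_j\ne s_j$ and a demand $d_j>0$. The *concurrent flow problem* asks for the largest $z=z^*$ such that flows of value $zd_j$, $j=1,\dots,k$, fit together within the capacities. In the undirected version an edge may be used in both directions, which share its capacity. The case $k=1$ is a maximum flow problem, so let $k\ge2$.

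We assume that capacities and demands are integers of size $n^{O(1)}$. For uniform capacities this loses nothing. With unit capacities and $S=\sum d_j$, the least congestion $1/z^*$ is at least $S/m$. Rounding each demand up to a multiple of $\epsilon S/(mk)$ therefore increases it by a factor of at most $1+\epsilon$.

We count arithmetic operations, including exponentials and logarithms. The notation $\hat O$ hides a factor $n^{o(1)}$, and $n$ is assumed large. For a vector $x$ and an index set $B$, let $x_B$ be the restriction and $x(B)=\sum_{a\in B}x_a$.

We use four known deterministic results. Their numerical inputs may have polylogarithmically many bits, and we round inputs to that precision. Fix an integer $\gamma=n^{o(1)}$, with $\gamma\ge\ln^4n$, large enough that they hold for all the graphs below, which have size $n^{O(1)}$.

**Theorem 2.1** ([1]) *In a graph of size $h$, an integral maximum flow can be found in $\hat O(h)$ time. So can shortest path distances, if negative lengths but no negative cycles are present.*

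**Theorem 2.2** ([8], applied repeatedly to the edges between clusters) *The edges of a graph with $h$ edges can be partitioned in $\hat O(h)$ time into clusters of conductance at least $1/\gamma$, so that each node meets $O(\log n)$ clusters.*

Let $X$ be such a cluster, and prescribe net outflows that sum to zero and have absolute value at most $t\deg_X(v)$ at each node $v$. By the max-flow min-cut theorem, a signed flow of absolute value at most $\gamma t$ on each edge of $X$ realizes them.

**Theorem 2.3** ([9, Theorem 1.1]) *In an initially edgeless simple graph on $h$ nodes undergoing edge insertions and deletions, one can maintain a spanner with stretch at most $\gamma$ and at most $\gamma h$ edges. Each update takes $\hat O(1)$ time and changes at most $\gamma$ spanner edges.*

The last result is the fully dynamic minimum-ratio cycle structure, together with the dynamic trees that maintain its flow.

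**Theorem 2.4** ([5, Section 3]) *Given $\kappa,\theta\in(0,1)$, one can maintain a circulation $v$ in a graph with arc gradients $\bar g_a$ and lengths $\bar L_a>0$ under the following operations: insert an arc with zero flow; read $v_a$; reset $\bar g_a$ and $\bar L_a$; and* augment. *An augmentation does one of two things:*

- *it adds to $v$ a circulation $\Delta$ with $\langle\bar g,\Delta\rangle=-\kappa\theta$ and $\sum\bar L_a|\Delta_a|\le\theta$; or*
- *it certifies that $\langle\bar g,\Delta\rangle\ge-\gamma\kappa\sum\bar L_a|\Delta_a|$ for every circulation $\Delta$.*

*It then reports a set of arcs, including every arc whose flow has changed by at least $\theta/\bar L_a$ since it was last inserted, reset or reported. Initialization takes $\hat O(1)$ time per node and arc. The amortized time and number of reports per operation are $\hat O(1)$.*

## 3 Relaxed capacity conditions

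The commodities are tied together by $m$ capacity constraints. We replace these by $\hat O(nk)$ constraints that must hold accurately, and further constraints that need only hold within a factor $\gamma$.

An *exchange network* with parameters $N,W,K$ is a directed graph on at most $W$ nodes in which each arc has a positive integer *scale* $\sigma_a$. The parameters and scales are $n^{O(1)}$. We call $x$ a *circulation* if the signed flow $(\sigma_ax_a)$ is conserved at every node. We require the following.

- The arcs are partitioned into blocks of at most $K$ arcs: at most $N/K$ *loose* blocks and at most $W/K$ *tight* blocks. One tight arc $a_0$ is distinguished.
- The scales of loose arcs are powers of two. No two loose arcs have the same tail and the same head.
- (R) If a circulation has $\|x_B\|_1\le t$ on loose blocks, $|x(B)|\le t$ on tight blocks and $|x_{a_0}|\le t$, then $\|x_B\|_1\le3t$ on tight blocks.

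Given $\delta\le\gamma^{-2}$ and $\zeta\le1/K$, both at least $n^{-O(1)}$, we consider two kinds of circulations.

| | *exact exchange* | *relaxed exchange* |
|---|---|---|
| arc $a_0$ | $x_{a_0}=1$ | $x_{a_0}\ge1/2$ |
| loose arcs | $x_a\ge0$ | $x_a>-\zeta$ |
| loose blocks | $x(B)\le1$ | $\lVert x_B\rVert_1\le\gamma$ |
| tight blocks | $x(B)=0$ | $\lvert x(B)\rvert\le\gamma^2\delta$ |

The *exchange problem* is to find a relaxed exchange or to declare correctly that no exact exchange exists.

To reduce concurrent flow to this problem, use the *labels* $0,1,\dots,k$ in the directed case and $0,\pm1,\dots,\pm k$ in the undirected case. Let $K$ be their number. Label $0$ stands for unused capacity, and $-j$ for commodity $j$ moving against the direction of an edge.

An *allocation of value $z$* consists of vectors $f_i\ge0$ on $E$, one per label, such that $\sum_if_i=u$ and $f_j-f_{-j}$ is an $s_j$–$t_j$ flow of value $zd_j$. In the directed case we read $f_{-j}$ as zero. An allocation of value $z\ge0$ exists exactly when $z\le z^*$.

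**Lemma 3.1** *In $\hat O(mK)$ time an integral allocation can be changed into an integral allocation of the same value with at most $m+2nK^2$ positive entries.*

**Proof:** Suppose there are $m+h$ positive entries. On each edge, match the labels with positive entries into disjoint pairs, leaving at most one unmatched. This gives at least $h/2$ pairs.

For two labels $i,i'$, consider the edges on which they are paired and both positive. If these contain an undirected cycle, push flow around it in $f_i$, and the opposite flow in $f_{i'}$, until an entry vanishes. This preserves $f_i+f_{i'}$ and all net outflows. With dynamic trees [18], we can continue until only a forest remains, in logarithmic time per edge.

After doing this for all $i,i'$, all but $nK^2/2$ of the pairs have lost an entry. So $h$ falls to at most $(h+nK^2)/2$, and $O(\log n)$ repetitions suffice. ∎

Take such an allocation, of integer value $z$, and an integer target $z'>z$. Write each entry $f_i(e)$ in binary. Each power of two that occurs is a *piece* of $e$, with that *size* and with *owner* $i$. For each owner and size, partition the graph of the corresponding pieces into clusters by Theorem 2.2. We now build an exchange network.

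1. Create a node $(v,j)$ for every $v\in V$ and $0\le j\le k$. Identify all nodes $(v,0)$.
2. For a cluster $X$ with owner $o$ and size $\sigma$, create a node $(v,X,i)$ for every node $v$ of $X$ and every label $i$. Identify all nodes $(v,X,o)$.
3. For every piece $p=(v,w)$ of $X$, create a loose block. For each $i\ne o$ it has an arc $(p,i)$ of scale $\sigma$ from $(v,X,i)$ to $(w,X,i)$.
4. For every node $v$ of $X$, create a tight block $B_{v,X}$. For each label $i$ it has an arc of scale $\sigma\deg_X(v)$ from $(v,|i|)$ to $(v,X,i)$. Denote the value on this arc by $x_{v,X,i}$.
5. Reverse the arcs of steps 3 and 4 that have negative labels.
6. Add a separate directed cycle of $k$ arcs of scale $1$, one of which is $a_0$. Add a *return arc* of scale $(z'-z)d_j$ from $(s_j,j)$ to $(t_j,j)$. It forms a tight block with the $j$th cycle arc.

The construction takes $\hat O(N+W)$ time, with

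$$N=\hat O(mk+nk^3),\qquad W=\hat O(nk^2).\tag{1}$$

For $i\ne o$, conservation at $(v,X,i)$ says

$$\deg_X(v)\,x_{v,X,i}=\text{the net outflow at $v$ of }(x_{p,i})_{p\in X}.\tag{2}$$

Under the hypotheses of (R), this gives $\sum_{i\ne o}|x_{v,X,i}|\le t$, and hence $|x_{v,X,o}|\le2t$. In step 6 every cycle arc has absolute value at most $t$, so every return arc has absolute value at most $2t$. Thus (R) holds.

**Lemma 3.2** *If $z'\le z^*$, the network has an exact exchange.*

**Proof:** Let $f^*$ be an allocation of value $z'$. For a piece $p$ of $e$ with owner $o$, put $x_{p,i}=f^*_i(e)/u(e)$ for $i\ne o$, and define the auxiliary number $x_{p,o}=f^*_o(e)/u(e)-1$. Use (2) to define $x_{v,X,i}$ for all $i$, including $o$. Put $1$ on the cycle and $-1$ on the return arcs.

The loose conditions clearly hold. Since $\sum_ix_{p,i}=0$, the tight blocks sum to zero. Net outflows sum to zero, so flow is conserved at the identified nodes. Finally, summing over the pieces of $e$ gives $\sum_p\sigma_px_{p,i}=f_i^*(e)-f_i(e)$, where $\sigma_p$ is the size of $p$. This gives conservation at each $(v,j)$. ∎

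**Theorem 3.3** *A $(1-\epsilon)$-optimal concurrent flow can be found by solving $\hat O(1)$ exchange problems satisfying (1), with $K\le2k+1$ and $\delta=\epsilon\gamma^{-4}$, and spending $\hat O(mk+nk^3)$ further time.*

**Proof:** If some sink is unreachable from its source, then $z^*=0$. Otherwise multiply the capacities by a polynomially bounded integer so that $z^*\ge m\gamma^2/\epsilon$. Put $\epsilon'=\gamma^2\delta$ and $\zeta=\epsilon'/(K\max u)$.

Maintain an integral allocation of integer value $z$ and an integer $\bar z\ge z^*$, starting from $z=0$ and $\bar z=u(E)$. While $\bar z-z>\epsilon\bar z$, apply Lemma 3.1 and solve the exchange problem for $z'=\lceil(z+\bar z)/2\rceil$. If no exact exchange exists, Lemma 3.2 lets us set $\bar z=z'$.

Suppose we get a relaxed exchange $x$. In a cluster $X$, the numbers $\deg_X(v)\,x(B_{v,X})$ sum to zero, by (2) and conservation at the identified node. They are therefore the net outflows of a signed flow $y$ in $X$ with $|y_p|\le\gamma\epsilon'\le1$. Define $x_{p,o}=y_p-\sum_{i\ne o}x_{p,i}$. Then $|x_{p,o}|\le2\gamma$, and (2) holds for $i=o$ too. Let

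$$\hat f_i(e)=f_i(e)+\frac1{2\gamma}\sum_{p\text{ a piece of }e}\sigma_px_{p,i}.$$

The pieces of $e$ owned by $i$ have total size $f_i(e)$, so $\hat f_i(e)\ge-\zeta u(e)\ge-1$. Also $\sum_i\hat f_i(e)\le(1+\epsilon')u(e)$. Every return arc has value at most $-1/4$. By conservation at the nodes $(v,j)$, the vector $\hat f_j-\hat f_{-j}$ is a signed $s_j$–$t_j$ flow of value at least $\hat zd_j$, where $\hat z=z+(z'-z)/(8\gamma)$.

Reserve capacity $\lfloor\max(\hat f_i(e),0)/(1+2\epsilon')\rfloor$ on $e$ for label $i$. These amounts sum to at most $u(e)$. In the capacities reserved for commodity $j$, every $s_j$–$t_j$ cut has value at least $\hat zd_j/(1+2\epsilon')-2m$. Hence $k$ maximum flow computations give an integral allocation of value

$$\Bigl\lfloor\frac{\hat z}{1+2\epsilon'}\Bigr\rfloor-2m\ \ge\ z+\frac{\bar z-z}{16\gamma}-2\epsilon'\bar z-3m\ \ge\ z+\frac{\bar z-z}{20\gamma}.$$

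The last step uses $\bar z-z>\epsilon\bar z\ge m\gamma^2$. In either case $\bar z-z$ shrinks by a factor $1-\Omega(1/\gamma)$, so the loop ends after $O(\gamma\log n)$ repetitions. ∎

## 4 The algorithm

We now solve the exchange problem. The original network plays no further part, and we reuse its letters. Set

$$T=\lceil\gamma^7(K+\delta^{-1})\rceil,\qquad M=\gamma^{21},\qquad \mu=\frac1{\gamma(N+WT)},\qquad \nu=\frac\mu M,$$

$$\eta=\frac1{20\gamma},\qquad \alpha=\frac1{\ln n},\qquad \beta_0=\frac{\delta}{\gamma K},\qquad w_0=\frac\nu{\beta_0}.$$

The *state* consists of a circulation $x$, a momentum $p_a$ for each tight arc, and a weight $w_B\ge w_0$ and an allowance $o_B\ge0$ for each tight block. Initially $x=0$, $p=0$, $w_B=w_0$ and $o_B=0$.

With $b(t)=\alpha^{-1}(t+\zeta)^{-\alpha}$ for $t>-\zeta$, the penalties for the loose and tight conditions are

$$\Phi(x)=\sum_{B\text{ loose}}Ke^{x(B)}+\sum_{a\text{ loose}}b(x_a),\qquad P(x)=\sum_{B\text{ tight}}\frac{w_B}{2\delta}\max(|x(B)|-o_B,0)^2.$$

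For an arc $a$ in a loose block $B$, write $\rho_a=x_a+\zeta$, $y_a=Ke^{x(B)}$ and $c_a=\rho_a^{-1-\alpha}$. Then $\partial_a\Phi=y_a-c_a$. For an arc $a$ in a tight block $B$, define

$$h_a(t)=w_B\int_0^t\operatorname{arsinh}(s/\beta_0)\,ds,\qquad h_a^*(p)=w_B\beta_0\bigl(\cosh(p/w_B)-1\bigr).$$

These functions are convex conjugates. The *predicted step* $\hat v_a=\beta_0\sinh(p_a/w_B)$ satisfies $h_a'(\hat v_a)=p_a$.

Call a state *regular* if

- (a) $\mu\Phi(x)\le2$ and $|x_{a_0}|\le1$;
- (b) $\delta\sum_Bw_B\le5\gamma^{-2}$;
- (c) $|x(B)|\le o_B+\gamma\delta$ and $o_B\le2\gamma\delta\log_2(w_B/w_0)$ for each tight block;
- (d) $\sum_{a\in B}\beta_0\cosh(p_a/w_B)\le\delta$ for each tight block.

Since $\mu\Phi(0)=O(\mu N\log n)=o(1)$, the initial state is regular. In this section we study one iteration that starts in a regular state.

**Lemma 4.1** *In a regular state, $\|x_B\|_1=O(\log n)$ for every block. On tight blocks, $|x(B)|\le\gamma^2\delta$ and $|p_a|=O(w_B\log n)$. On loose arcs,*

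$$K/e\le y_a\le n^{O(1)},\qquad 1/(2\rho_a)\le c_a\le\exp(O(\log^2n)).$$

**Proof:** For a loose block, (a) gives $y_a\le n^{O(1)}$, $x(B)=O(\log n)$ and $\rho_a\ge\exp(-O(\log^2n))$. Its negative entries sum to at least $-K\zeta\ge-1$. Hence $\|x_B\|_1=O(\log n)$, $y_a\ge K/e$ and $\rho_a^\alpha\le2$.

For a tight block, (b) and (c) give $|x(B)|=O(\gamma\delta\log n)$. Now (R) bounds $\|x_B\|_1$, and (d) bounds $p_a$. ∎

In particular, a regular state with $x_{a_0}\ge1/2$ gives a relaxed exchange.

**Classes.** For each loose arc we store approximations $\bar y_a,\bar c_a$ to $y_a,c_a$ that are integer powers of $\exp(\gamma^{-4})$. They stay fixed during an iteration. Between iterations, one that is off by a factor of more than $\exp(2\gamma^{-4})$ is reset to the nearest power. Put $\ell_a=\bar y_a+\bar c_a$, so that $\ell_a\ge\max(K,1/\rho_a)/3$.

Loose arcs with the same triple $(\sigma_a,\bar y_a,\bar c_a)$ form a *class*. By Lemma 4.1 there are $O(\gamma^8\log^4n)=O(\gamma^9)$ possible classes. The *class graph* is the undirected bipartite graph in which each arc of the class joins a left copy of its tail to a right copy of its head. We maintain a spanner of each class graph by Theorem 2.3.

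**The objective of an iteration.** An iteration replaces $x$ by $x+v$ for a circulation $v$. A *cell* $D$ is a tight block or a single loose arc. It has parameters

$$(r_D,\beta_D)=\Bigl(\frac\delta\gamma,\ \beta_0\Bigr)\ \text{ for a tight block},\qquad (r_D,\beta_D)=\Bigl(\frac1{\gamma^5K},\ \frac{\gamma^3}{M\ell_a}\Bigr)\ \text{ for a loose arc }a.$$

In both cases $|D|\beta_D\le r_D$. We omit the subscript when the cell is clear. The *friction* is $F=\sum_DF_D$, where

$$s_D(v)=\sum_{a\in D}\Bigl(\sqrt{v_a^2+\beta^2}-\beta\Bigr),\qquad F_D(v)=\frac r\beta\bigl(e^{s_D/r}-1\bigr).$$

It is convex. With $\lambda_D=\beta^{-1}e^{s_D/r}$ we have

$$\partial_aF=\frac{\lambda_Dv_a}{\sqrt{v_a^2+\beta^2}},\qquad \lambda_D=\frac1\beta+\frac{F_D}r,\qquad \frac{\|v_D\|_1}\beta\le F_D+|D|.\tag{3}$$

Put $g_a=\bar y_a-\bar c_a$ on loose arcs and $g_a=\partial_aP(x+\hat v)-p_a-\mathbf 1_{a=a_0}$ on tight arcs. Define

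$$R(v)=M\sum_{a\text{ loose}}g_av_a+\frac1\nu\sum_{a\text{ tight}}\bigl(g_av_a+h_a(v_a)\bigr),$$

$$H(v)=F(v)+M\sum_{a\text{ loose}}\bigl(b(x_a+v_a)-b(x_a)+c_av_a\bigr),\qquad \Psi_\tau=\tau R+H.$$

Each term of the last sum is nonnegative, so $H\ge F\ge0$. Collecting terms by arc, write $\Psi_\tau=F+\sum_a\psi_a(v_a)$. Each $\psi_a$ is convex and vanishes at $0$. For $a\in D$ put

$$q_a=\sqrt{\psi_a''(v_a)},\qquad L_a=\max(\lambda_D,q_a).$$

Let $C=\exp(O(\log^2n))$ be an upper bound on $M\sum_{\rm loose}|g_a|+\nu^{-1}\sum_{\rm tight}|g_a|$ in all regular states, and let $J=\lceil\log_2C\rceil$. The iteration starts from $v=0$ and has phases $j=0,\dots,J$. Phase $j$ approximately minimizes $\Psi_\tau$ for $\tau=2^{j-J}$, starting where the previous phase ended.

**A phase.** Only *active* arcs carry flow of $v$. At the start of the iteration these are the tight arcs and the spanner arcs. An active arc stays active until the iteration ends.

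We keep the active arcs in the structure of Theorem 2.4, dividing gradients and lengths by the scales. We take $\kappa=\eta/(4\gamma)$, and let $\theta$ be a sufficiently small constant multiple of $\kappa$. To *refresh* an arc is to read $v_a$ and reset its gradient and length to $\partial_a\Psi_\tau$ and $L_a$, computed with a stored value of $\lambda_D$. The rules are as follows.

- Every reported arc is refreshed.
- At the start of a phase, and after every $|D|$ reports within $D$, we recompute $\lambda_D$ and refresh all arcs of the active cell $D$.
- If a refresh finds $|v_a|\ge\gamma^{-6}/\ell_a$ on a loose arc, the arc is *withdrawn* from its class graph for the rest of the iteration. Arcs that enter the spanner as a result become active.

We augment until a certificate is returned. Then we compute node potentials $\phi$ such that $\pi_a=\sigma_a(\phi(\text{head of }a)-\phi(\text{tail of }a))$ satisfies

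$$|\pi_a-\partial_a\Psi_\tau(v)|\le\eta L_a\quad\text{on every active arc.}\tag{4}$$

Note that $\langle\pi,u\rangle=0$ for every circulation $u$. On active arcs we split $\pi_a=\xi_a+\chi_a$. If $q_a\ge\lambda_D$, take $\chi_a=\partial_aF$. Otherwise take $\xi_a=\psi_a'(v_a)$. In either case

$$|\xi_a-\psi_a'(v_a)|\le\eta q_a,\qquad|\chi_a-\partial_aF|\le\eta\lambda_D.\tag{5}$$

> 1. Run phases $0,\dots,J$. Let $v$ and $\xi$ be the results of the last phase.
> 2. Set $x\leftarrow x+v$. On every tight arc set $p_a\leftarrow\nu\xi_a-g_a$.
> 3. For every tight block with $|x(B)|>o_B+\gamma\delta$, set $o_B\leftarrow|x(B)|$ and double $w_B$.
> 4. Update the classes, and return the withdrawn arcs to their class graphs.
> 5. **If** $x_{a_0}\ge1/2$, **return** $x$.

*Figure 1: One iteration. If $T$ iterations pass without a return, the algorithm declares that no exact exchange exists.*

Call $v$ *moderate* if it lies in the domain of $H$ and $\sum_{a\in D}\sqrt{v_a^2+\beta^2}\le\gamma r/2$ in every cell.

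**Lemma 4.2** *Throughout the iteration $v$ is moderate. Every augmentation $\Delta$ decreases $\Psi_\tau$ by $\Omega(\gamma^{-4})$ and has $\sum_a|\Delta_a|/\beta\le1$. Every phase terminates, and potentials satisfying (4) can then be found in almost linear time in the size of the active graph.*

**Proof:** Suppose $\Psi_\tau(v)\le0$, and let $t=\max_Ds_D/r_D$. Then

$$e^t-1\le H(v)\le C\|v\|_\infty\le C(t+1).$$

So $t=O(\log^2n)$, and $v$ is moderate. Also $H(v)\le C$, which gives $\rho_a+v_a\ge\exp(-O(\log^3n))$ on loose arcs. All gradients and lengths are thus in the range of Theorem 2.4. The inequality $\Psi_\tau\le0$ holds at $v=0$. It survives a change of phase because $\Psi_{2\tau}=2\Psi_\tau-H$. We show below that augmentations preserve it too.

At a moderate $v$,

$$|t-v_a|\le1/L_a\quad\text{implies}\quad|(\ln\psi_a'')'(t)|\le L_a,\tag{6}$$

and such $t$ lie in the domain of $\psi_a$. For a tight arc the derivative in (6) is at most $1/\beta$ in absolute value everywhere. For a loose arc its absolute value is $(2+\alpha)/(\rho_a+t)$, while $q_a\ge\sqrt{M/2}/(\rho_a+v_a)$.

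Stored lengths are at least $1/\beta$, which gives the bound on $\Delta$. Consider any moment, including one partway along an augmentation. Since its last refresh, an arc has moved by at most $2\theta/\bar L_a$. Since $\lambda_D$ was last recomputed, $v_D$ has therefore moved by $O(\theta\beta|D|)=O(\theta r)$ in $\ell_1$ norm. So the stored $\lambda_D$ is correct within a factor $1+O(\theta)$.

By (3) and (6), it follows that $\bar L_a=(1\pm O(\theta))L_a$ and $|\bar g_a-\partial_a\Psi_\tau|=O(\theta)L_a$. An augmentation therefore changes $\Psi_\tau$ by at most $-\kappa\theta+O(\theta^2)=-\Omega(\gamma^{-4})$. As $\Psi_\tau\ge-\tau C$ on moderate vectors, the phase terminates.

The certificate says that the difference constraints $|\pi_a-\bar g_a|\le\eta\bar L_a/4$ have no negative cycle. We solve them by Theorem 2.1, relaxing $\eta/4$ to $\eta/2$ to allow for rounding. This gives (4). ∎

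The bipartite class graphs let us control the arcs that the phase never examined.

**Lemma 4.3** *At the end of a phase, every inactive arc satisfies $|\pi_a-\tau Mg_a|\le4\gamma/\beta$.*

**Proof:** First let $a$ be a current spanner arc. It is active and not withdrawn, so $|v_a|\le2\gamma^{-6}/\ell_a$. Thus $|v_a|\le r$ and $|v_a|/\rho_a=O(\gamma^{-6})$. It follows that

$$\lambda_D\le e/\beta,\qquad q_a=O(\sqrt M\,\ell_a)\le1/\beta,\qquad|\psi_a'(v_a)-\tau Mg_a|=O(\gamma^{-6}M\ell_a)\le1/\beta.$$

By (4), $|\pi_a-\tau Mg_a|\le4/\beta$.

Now let $a$ be inactive. Its ends in the class graph are joined by a spanner path of at most $\gamma$ edges, all with the same scale, $g$ and $\beta$ as $a$. This path runs from the left side to the right side. Hence $\pi_a$ is the alternating sum of the values of $\pi$ along it, with one more plus sign than minus signs. The bound follows. ∎

Let $A$ be $W$ plus the number of loose arcs that are active at the end of the iteration. Thus $A$ bounds the number of active arcs.

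**Lemma 4.4** *Let $v$ be the result of a phase, and let $u$ be a moderate circulation supported on arcs that are active by the end of the iteration. On currently active arcs and cells,*

$$\xi_a(t-v_a)\le\psi_a(t)-\psi_a(v_a)+1\quad\text{for all $t$ in the domain of $\psi_a$},\tag{7}$$

$$\langle\chi_D,u_D-v_D\rangle\le F_D(u)-F_D(v)+\tfrac1{10}\bigl(F_D(u)+F_D(v)+|D|\bigr).\tag{8}$$

*Moreover,*

$$\Psi_\tau(v)-\Psi_\tau(u)\le\tfrac1{10}\bigl(F(u)+F(v)\bigr)+2A+4\gamma\bigl(F(u)+A\bigr).\tag{9}$$

*The last term can be omitted if $u$ is supported on the currently active arcs.*

**Proof:** If $\xi_a=\psi_a'(v_a)$, then (7) follows from convexity. Otherwise $L_a=q_a$, and (6) gives $\psi_a''\ge q_a^2/3$ within distance $1/q_a$ of $v_a$. By (5), $\psi_a(t)-\xi_at$ attains its minimum within that distance. By convexity, this minimum is at most $\eta$ below the value at $v_a$. This proves (7).

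By convexity and (5), the left side of (8) is at most $F_D(u)-F_D(v)+\eta\lambda_D\|u_D-v_D\|_1$. Both vectors are moderate, so (3) gives

$$\lambda_D\|u_D-v_D\|_1\le F_D(u)+F_D(v)+2|D|+\gamma F_D(v).$$

This proves (8).

An inactive arc has $v_a=0$. For it, Lemma 4.3 and (3) give $\pi_au_a\le\psi_a(u_a)+4\gamma(F_{\{a\}}(u)+1)$. Sum this over the inactive arcs with $u_a\ne0$, add (7) and (8) over the active arcs and cells, and use $\langle\pi,u-v\rangle=0$. The result is (9). ∎

We can now bound the work in an iteration by quantities measured at its end.

**Lemma 4.5** *Let $v$ be the final step and $Q=H(v)+A$. Apart from changes of class, the iteration takes $\hat O(Q)$ time. Furthermore,*

$$A=O\bigl(\gamma^{10}W+\gamma^{17}Q/M\bigr).$$

**Proof:** Let $v^j$ be the result of phase $j<J$, and let $\tau=2^{j-J}\le1/2$. Apply (9) to phase $j$ with $u=v$, and to the last phase with $u=v^j$:

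$$\tau\bigl(R(v^j)-R(v)\bigr)+H(v^j)-H(v)\le\tfrac1{10}H(v^j)+5\gamma Q,$$

$$R(v)-R(v^j)+H(v)-H(v^j)\le\tfrac1{10}H(v^j)+2Q.$$

Adding $\tau$ times the second inequality to the first eliminates $R$ and yields $H(v^j)=O(\gamma Q)$.

Phase $0$ decreases its objective by at most $1$. Since $\Psi_{2\tau}=2\Psi_\tau-H$, the decrease in phase $j+1$ is at most

$$2\bigl(\Psi_\tau(v^j)-\Psi_\tau(v^{j+1})\bigr)+H(v^{j+1}),$$

which is $O(\gamma^2Q)$ by (9). By Lemma 4.2, the iteration makes $O(\gamma^6JQ)=O(\gamma^7Q)$ augmentations. Refreshing a whole cell within a phase is charged to the $|D|$ preceding reports. The remaining work is $\hat O(A)$ per phase. This proves the time bound.

The spanners initially contain $O(\gamma^{10}W)$ arcs. A withdrawn arc has reached $|v_a|/\beta\ge M\gamma^{-9}$. By Lemma 4.2 there are thus $O(\gamma^{16}Q/M)$ withdrawals, and each activates at most $\gamma$ arcs. ∎

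## 5 The number of iterations

The analysis rests on the *energy*

$$\mathcal E=-x_{a_0}+\mu\Phi(x)+P(x)+\sum_{a\text{ tight}}h_a^*(p_a)+\frac{\gamma^2\delta}2\sum_B(w_B-w_0).$$

All terms but the first are nonnegative, and initially $\mathcal E=o(1)$. From now on $v,\pi,\xi,\chi$ refer to the last phase of an iteration, where $\tau=1$. We write $F=F(v)$, and a prime on a state quantity marks its value after the iteration. The functions $P$ and $h_a$ use the weights and allowances from the start of the iteration. By (3),

$$M\sum_{a\text{ loose}}\ell_a|v_a|\le\gamma^3(F+A).\tag{10}$$

The function $P$ is convex, and its term for block $B$ has a $(w_B/\delta)$-Lipschitz derivative in $x(B)$. Hence, for every vector $u$,

$$\langle\nabla P(x+\hat v),\,x'-u\rangle\ge P(x')-P(u)-\sum_{B\text{ tight}}\frac{w_B}{2\delta}\|v_B-\hat v_B\|_1^2.\tag{11}$$

**Lemma 5.1** *An iteration that starts in a regular state has $\mathcal E'\le\mathcal E-\nu F/2+O(\nu A)$.*

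**Proof:** We estimate the three parts of

$$0=\langle\pi,v\rangle=\langle\chi,v\rangle+\sum_{a\text{ loose}}\xi_av_a+\sum_{a\text{ tight}}\xi_av_a,$$

where only active arcs contribute. By (8) with $u=0$, the first part is at least $\frac9{10}F-A$.

For a loose block, $|v(B)|\le\gamma^{-4}$ because $v$ is moderate. So $e^{v(B)}-1\le v(B)+\gamma^{-4}\|v_B\|_1$. The relative errors in $\bar y_a$ and $\bar c_a$ are $O(\gamma^{-4})$. Using (7) with $t=0$, and then (10),

$$\sum_{\rm loose}\xi_av_a\ \ge\ \sum_{\rm loose}\psi_a(v_a)-A\ \ge\ M\bigl(\Phi(x')-\Phi(x)\bigr)-O(\gamma^{-1})(F+A)-A.$$

For a tight arc,

$$\nu\xi_a=\partial_aP(x+\hat v)+p_a'-p_a-\mathbf 1_{a=a_0}.\tag{12}$$

Inequality (7) says that $h_a^*(p_a')\le p_a'v_a-h_a(v_a)+\nu$. Therefore

$$(p_a'-p_a)v_a\ge h_a^*(p_a')-h_a^*(p_a)-\nu+\bigl[h_a(v_a)+h_a^*(p_a)-p_av_a\bigr].$$

The bracket equals $h_a(v_a)-h_a(\hat v_a)-h_a'(\hat v_a)(v_a-\hat v_a)$. By (d), and because $v$ is moderate, every point $t$ on the segment from $\hat v_B$ to $v_B$ has $\sum_{a\in B}\sqrt{t_a^2+\beta_0^2}\le\delta$. Since $h_a''(t_a)=w_B/\sqrt{t_a^2+\beta_0^2}$, the Cauchy–Schwarz inequality gives

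$$\sum_{a\in B}h_a''(t_a)(v_a-\hat v_a)^2\ge\frac{w_B}\delta\|v_B-\hat v_B\|_1^2.$$

So the brackets cover the last term of (11). Taking $u=x$ there, we obtain

$$\nu\sum_{\rm tight}\xi_av_a\ge-v_{a_0}+P(x')-P(x)+\sum_{\rm tight}\bigl(h_a^*(p_a')-h_a^*(p_a)\bigr)-\nu A.$$

Adding the three estimates proves the claim for step 2 of Figure 1.

If step 3 doubles $w_B$, the last term of $\mathcal E$ grows by $\gamma^2\delta w_B/2$. The term of $P$ for $B$ falls from at least this amount to zero, and $h_a^*(p_a')$ does not increase. So step 3 does not increase the energy. ∎

**Lemma 5.2** *Every state reached by the algorithm is regular. Summing over all iterations,*

$$\nu\sum(F+A)=O(1),\qquad \nu\sum Q=O(\gamma^3).$$

**Proof:** Suppose the first $t\le T$ iterations start in regular states. All sums below are over these iterations. Let $x$ be the resulting circulation and $S=\nu\sum A$. Since the algorithm did not stop earlier, $x_{a_0}\le1/2+\delta\le1$. Lemma 5.1 gives

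$$\mu\Phi(x)+\frac{\gamma^2\delta}2\sum_B(w_B-w_0)+\frac\nu2\sum F\le x_{a_0}+o(1)+O(S).\tag{13}$$

The terms involving $b$ telescope in $\sum H(v)$. Thus (10) and (13) imply

$$\nu\sum Q\le\mu\Phi(x)+O(\gamma^3)\,\nu\sum(F+A)=O(\gamma^3)(1+S).$$

By Lemma 4.5 and the choice of $M$ and $\nu$,

$$S=O\bigl(\gamma^{10}\nu WT+\gamma^{20}M^{-1}(1+S)\bigr)=O\bigl((1+S)/\gamma\bigr).$$

Hence $S=O(1/\gamma)$. Now (13) yields (a), (b) and the claimed sums.

An iteration changes $x(B)$ by at most $\delta$ on a tight block. So each doubling increases $o_B$ by at most $2\gamma\delta$, which proves (c).

Finally, (5) gives $|p_a'-h_a'(v_a)|\le\eta\nu q_a\le\eta\sqrt{w_Bw_0}\le\eta w_B$. Consequently

$$\sum_{a\in B}\beta_0\cosh(p_a'/w_B)\le e^\eta\sum_{a\in B}\sqrt{v_a^2+\beta_0^2}\le\delta.$$

Doubling $w_B$ cannot increase the left side. This proves (d) and completes the induction. ∎

**Lemma 5.3** *If an exact exchange $x^*$ exists, the algorithm returns within $T$ iterations.*

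**Proof:** By Lemma 4.1 and (R), every block of $x-x^*$ has $\ell_1$ norm $O(\log n)$ in every state. Put $\rho_a^*=x_a^*+\zeta>0$ on loose arcs, and define

$$U=\sum_{a\text{ tight}}p_a(x_a-x_a^*),\qquad Z=\mu\sum_{a\text{ loose}}c_a\rho_a^*\ge0.$$

By Lemma 4.1 and (b), $|U|=O(\log^2n)\sum w_B\le1/\delta$. For one iteration we expand the identity $\nu\langle\pi,x'-x^*\rangle=0$.

*Tight arcs.* Use $\pi=\xi+\chi$ and (12).

- The indicator of $a_0$ contributes $1-x'_{a_0}$.
- Since $P(x^*)=0$ and $\|v_B-\hat v_B\|_1\le2\delta$, (11) shows that the gradient of $P$ contributes at least $-2\delta\sum w_B=-o(1)$.
- The momenta contribute $U'-U-\langle p,v\rangle$, and $|\langle p,v\rangle|=O(\log n)\,\delta\sum w_B=o(1)$.
- By (3) and (5), $|\chi_a|\le2\lambda_B$ and $\sum_B\lambda_B\le\gamma\delta^{-1}(W+F)$. So $\chi$ contributes at least $-O(\gamma\delta^{-1}\log n)\,\nu(F+A)$.

*Loose arcs.* We have $\psi_a'(v_a)=M(\bar y_a-\bar c_a+c_a-c_a')$ and $q_a\le2\sqrt M\,c_a'$. Use (3) and (4) on active arcs, and Lemma 4.3 on inactive ones. In both cases

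$$|\pi_a-M(y_a-c_a')|\le O(M\gamma^{-2})(y_a+c_a+c_a')+2\gamma^5KF_{\{a\}}.$$

Multiply by $\nu(x_a'-x_a^*)=\nu(\rho_a'-\rho_a^*)$ and collect terms.

- Since $x'(B)\ge x(B)-\gamma^{-4}$ and $x^*(B)\le1$, the terms in $y$ contribute at least $\mu\sum_BKe^{x(B)}(x(B)-2)\ge-e\mu N=-o(1)$.
- The terms in $c$ and $c'$ contribute at least
 $$\tfrac12Z'-\tfrac14Z-2\mu\sum c_a'\rho_a'-O(\gamma^{-2})\,\mu\sum c_a(\rho_a+|v_a|).$$
 As $c_a\rho_a=\alpha b(x_a)$, condition (a) and (10) show that this is at least $\frac12Z'-\frac14Z-o(1)-O(\gamma)\nu(F+A)$.
- The terms in $F_{\{a\}}$ contribute at least $-O(\gamma^5K\log n)\,\nu F$.

Since $T/\gamma\ge\gamma^6(K+\delta^{-1})$, these estimates give

$$1-x_{a_0}'+\tfrac12Z'-\tfrac14Z+U'-U\ \le\ o(1)+\frac T\gamma\,\nu(F+A).\tag{14}$$

By Lemma 5.2 and the bound on $U$, this implies $Z'\le Z/2+O(T/\gamma)$. Initially $Z\le n^{O(1)}$, so after $\gamma$ iterations $Z=O(T/\gamma)$.

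Suppose the algorithm never returns. Then $1-x_{a_0}'>1/2$ in every iteration. Sum (14) over iterations $\gamma+1,\dots,T$. The terms in $U$ telescope, and those in $Z$ sum to at least $-O(T/\gamma)$. By Lemma 5.2,

$$\tfrac12(T-\gamma)\le o(T)+O(T/\gamma),$$

a contradiction. ∎

**Theorem 5.4** *The exchange problem can be solved deterministically in $\hat O(N+W(K+\delta^{-1}))$ time.*

**Proof:** A returned circulation is a relaxed exchange by Lemmas 4.1 and 5.2. A declaration that no exact exchange exists is correct by Lemma 5.3.

Building the spanners takes $\hat O(N+W)$ time. By Lemmas 4.5 and 5.2, the iterations take $\hat O(1/\nu)$ time, apart from changes of class. The need for such a change is detected by inspecting the active arcs and the sums of their blocks.

Before $\bar c_a$ is reset, $\ln\rho_a$ has changed by $\Omega(\gamma^{-4})$ since $\bar c_a$ was last set. So $\ell_a|v_a|$, summed over the intervening iterations, is $\Omega(\gamma^{-4})$. A reset of $\bar y$ affects the at most $K$ arcs of a block $B$. It requires $x(B)$ to have changed by $\Omega(\gamma^{-4})$, so $\sum_{a\in B}\ell_a|v_a|$ has accumulated $\Omega(K\gamma^{-4})$. By (10) and Lemma 5.2, the number of class changes is

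$$O\Bigl(\gamma^7M^{-1}\sum(F+A)\Bigr)=O(1/\nu).$$

Each takes $\hat O(1)$ time. Finally, $1/\nu=\hat O(N+W(K+\delta^{-1}))$. ∎

**Theorem 5.5** *Consider a directed or undirected network whose underlying graph is simple, and let $k,\epsilon^{-1}\le n^{O(1)}$. Suppose that the capacities are uniform, or that the capacities and demands are polynomially bounded integers. Then a feasible concurrent flow of value at least $(1-\epsilon)z^*$, listed explicitly for every commodity and edge, can be found deterministically in time*

$$\bigl(mk+nk^2(k+\epsilon^{-1})\bigr)\,n^{o(1)}.$$

**Proof:** In the uniform case, first halve $\epsilon$ and round the demands as in Section 2. Apply Theorem 3.3, and solve each of its $\hat O(1)$ exchange problems by Theorem 5.4. By (1), each takes $\hat O(mk+nk^3+nk^2(k+\epsilon^{-1}))$ time. ∎
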